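\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,lined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\hx}{\widehat{\mathbf{x}}}
\newcommand{\hy}{\widehat{\mathbf{y}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\tOh}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\epsilon}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bfe}{\textnormal{\textsc{Bfe}}}
\newcommand{\Sau}{\textnormal{\textsc{Sau}}}
\newcommand{\problem}[3]{\par\medskip\noindent\fbox{\begin{minipage}{0.96\textwidth}
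#1\\ \textbf{Input:} #2\\ \textbf{Output:} #3\end{minipage}}\par\medskip}

\title{A Short Proof for Estimating and Sampling from\\
Non-negative Matrices using Inner Product Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An \emph{inner product} (IP) query multiplies one row or one column of an
unknown $n\times n$ matrix $A$ by a chosen vector. Bishnu, Ghosh, Mishra and
Paraashar determined, up to $\mathrm{poly}(\log n,1/\eps)$ factors, how many such
queries are needed in the worst case to estimate $\bx^TA\by$ within a factor
$1\pm\eps$, and to sample $(i,j)$ almost proportionally to $x_iA_{ij}y_j$, when
all entries are bounded non-negative integers. We give a short, self-contained
proof of their theorem. (i) For estimation we use a debiased estimator of the
kind studied by Gopalan et al.\ in communication complexity. Its error is a sum
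of orthogonal terms, so the variance bound takes one line. (ii) We derive
sampling from estimation: after a small constant is added to every entry, every
submatrix is cheap to estimate, and the textbook reduction applies. (iii) The
lower bound follows from a direct coupling. The proof never buckets the rows,
orders them by weight, or divides them into heavy and light ones. For entries in
$[0,\rho]$, non-negative $\bx,\by$ with $\bx^TA\by>0$, and constant success
probability, it gives the sharper estimation bound
$\Oh\big(\eps^{-1}\sqrt{\rho\|\bx\|_1\|\by\|_1/\bx^TA\by}\big)$.
\end{abstract}

\section{Introduction}

Suppose that we may ask how many neighbors a vertex of an unknown graph has in a
set of our choice, and that we wish to count or sample the edges inside a vertex
set $S$. In terms of the adjacency matrix $A$, each question asks for the inner
product of a row with a $0$-$1$ vector, and the number of edges is
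$\frac12\one_S^TA\one_S$. Bishnu, Ghosh, Mishra and Paraashar~\cite{BGMP}
solved both problems for general non-negative matrices and vectors. This paper
gives a simpler proof of that result, which is their main theorem.

\medskip\noindent\textbf{Notations.}
We write $[t]=\{1,\dots,t\}$ and $[[t]]=\{0,\dots,t\}$, and assume $n\ge2$. The
rows and columns of $A$ are $A_{i*}$ and $A_{*j}$. A vector $\bx$ has $\nnz(\bx)$
non-zero coordinates, whose indices form $\mathrm{supp}(\bx)$. Setting its
coordinates outside $I$ to zero gives $\bx_I$. The all-ones vector is $\one$. A
$(1\pm\eps)$-approximation of $m$ is a number within $\eps m$ of $m$. The
notation $\tOh(\cdot)$ suppresses factors polynomial in $\log n$ and $1/\eps$.

\subsection{Definition of the \textsc{Inner Product} oracle}

The algorithm knows $n$ and an upper bound $\rho$ on the entries of $A$. An IP
query names a row $i$ or a column $j$, together with a vector
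$\bv\in\R_{\ge0}^n$. The answer is $\langle A_{i*},\bv\rangle$ or
$\langle A_{*j},\bv\rangle$, respectively. The query is \emph{Boolean} if
$\bv\in\{0,1\}^n$. We call a vector \emph{flat} if its non-zero coordinates are
all equal. By scaling, a query with a flat vector amounts to one Boolean query.

\subsection{The problems, results and paper organization}

\problem{\textsc{Bilinear Form Estimation} (\Bfe)}
{Non-negative vectors $\bx,\by$, IP access to $A$, and an accuracy $\eps$.}
{A $(1\pm\eps)$-approximation of $\bx^TA\by$.}

\problem{\textsc{Sample Almost Uniformly} (\Sau)}
{The same.}
{A random pair $Z$ with $|\pr(Z=(i,j))-\pi_{ij}|\le\eps\pi_{ij}$ for all $i,j$,
where $\pi_{ij}=x_iA_{ij}y_j/\bx^TA\by$.}

We assume $\bx^TA\by>0$ throughout, since otherwise $\pi$ is undefined and the
bounds below are vacuous. No estimate of $\bx^TA\by$ is given in advance. An
algorithm \emph{solves a problem with probability $1-\delta$ using $q$ queries}
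if, conditioned on some event of probability at least $1-\delta$, it makes at
most $q$ queries and its output is as specified. This is the kind of guarantee
proved in~\cite{BGMP}. Remark~\ref{rem:uncond} gives an unconditional version
for \Sau.

\begin{theo}[Main theorem of \cite{BGMP}]\label{theo:main}
Consider inputs $A\in[[\rho]]^{n\times n}$ (not necessarily symmetric),
$\bx\in[[\gamma_1]]^n$, $\by\in[[\gamma_2]]^n$ and $\eps\in(0,1/2)$, and put
\[
 Q=\frac{\sqrt{\rho\gamma_1\gamma_2}\,\big(\nnz(\bx)+\nnz(\by)\big)}
 {\sqrt{\bx^TA\by}}.
\]
\begin{itemize}
\item[(i)] Both \Bfe{} and \Sau{} can be solved with probability $2/3$, and even
$1-1/\mathrm{poly}(n)$, using $\tOh(Q)$ IP queries. Boolean queries suffice when
$\bx,\by\in\{0,1\}^n$.
\item[(ii)] Solving either problem with probability $2/3$ takes $\Omega(Q)$ IP
queries in the worst case (Theorem~\ref{theo:lower} gives the precise statement).
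\end{itemize}
\end{theo}

Our algorithms allow real entries, and their cost is governed by the
\emph{density}
\[
 \mu=\frac{\bx^TA\by}{\rho\,\|\bx\|_1\|\by\|_1}\in(0,1].
\]
Table~\ref{table:results} lists the bounds. For the inputs of
Theorem~\ref{theo:main} we have $\|\bx\|_1\le\gamma_1\nnz(\bx)$ and
$\|\by\|_1\le\gamma_2\nnz(\by)$. Hence $1/\sqrt\mu\le Q/2$ by the AM--GM
inequality, and the table implies part~(i).

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{||c|c|c||}
\hline
\textbf{Problem} & \textbf{Number of queries} & \textbf{Comments}\\
\hline\hline
\Bfe & $\Oh\big(\eps^{-1}\mu^{-1/2}\log\frac1\delta\big)$
 & Theorem~\ref{theo:est}\\
\hline
\Sau & $\Oh\big(\mu^{-1/2}\log^2 n\,\log\frac n\delta\,\log\frac1\delta\big)$
 & Theorem~\ref{theo:samp}\\
\hline
\end{tabular}
\caption{Upper bounds for non-negative inputs and success probability $1-\delta$.}
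\label{table:results}
\end{table}

Section~\ref{sec:earlier} compares the proof with earlier ones and credits its
ingredients. Section~\ref{sec:proof} contains the whole proof. It uses only
Chebyshev's inequality and the Chernoff--Hoeffding bounds recalled in
Appendix~\ref{app:prob}. Appendix~\ref{app:graphs} gives the consequences for
graphs.

\section{The present proof vis-a-vis earlier proofs}\label{sec:earlier}

The proof in~\cite{BGMP} adapts algorithms designed for degree and neighbor
queries. Its estimator follows the bucketing method of Goldreich and
Ron~\cite{GR}, and its sampler follows the heavy/light method of Eden and
Rosenbaum~\cite{ER}. Its lower bound is a reduction from set disjointness.

For graphs there is a simpler estimator, which orients each edge towards its
endpoint of larger degree~\cite{Ses,ERS}. Eden and Seshadhri~\cite{ES} give a
streamlined account of it. The later samplers of T\v{e}tek and Thorup~\cite{TT}
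and of Eden, Narayanan and T\v{e}tek~\cite{ENT} improve the dependence on $\eps$
by adding steps to the heavy/light method. So the shortest earlier route to
Theorem~\ref{theo:main}(i) that we know is to carry \cite{ES} and \cite{ER} over
to matrices. Besides a search for the scale of the answer, that route needs
\begin{itemize}
\item[(a)] a reduction to symmetric matrices and all-ones vectors;
\item[(b)] a subroutine that simulates a weighted random neighbor query;
\item[(c)] an ordering of the rows by weight, and a bound on the weight that a
row sends to later rows;
\item[(d)] separate samplers for light and heavy rows, and a proof that a heavy
row has most of its weight in light columns.
\end{itemize}
We keep the search, and replace (a)--(d) by one identity (Lemma~\ref{lem:var})
and a reduction that calls the estimator as a black box. In particular, we need
no information about how the weight is spread among the rows. The dependence on
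$\eps$ in estimation also drops to $\eps^{-1}$, from $\eps^{-4.5}$
in~\cite{BGMP} and $\eps^{-2}$ along the route above. On the other hand, our
sampler spends a factor $\log^3n$ at constant success probability, and neither
algorithm applies to degree and neighbor queries.

The ingredients have the following origins. The three-term
estimator~\eqref{eq:Y} is the \emph{debiasing} estimator of Gopalan, Meka,
Raghavendra, Singhal and Wigderson~\cite[Section~2.1]{GMRSW}, who use it to get
additive approximations in a two-party communication model. We replace their
i.i.d.\ samples by Horvitz--Thompson sampling~\cite{HT}. An error of product form,
as in~\eqref{eq:error}, is also familiar from doubly robust estimation in
statistics. The doubling search is of the kind used in~\cite{ES}. Sampling by a
walk guided by approximate counts, followed by rejection, is due to Jerrum,
Valiant and Vazirani~\cite{JVV}, and adding a constant to the matrix is akin to
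the defensive mixtures of importance sampling~\cite{Hes}. The lower bound applies
the hidden clique argument of~\cite{GR} to block matrices like those
of~\cite{BGMP}.

What we add is two observations. First, the debiased estimator is cheap to
evaluate with IP queries, and on non-negative matrices its variance is small
enough for a \emph{relative} approximation. Second, adding a constant makes all
subproblems in the reduction of~\cite{JVV} as easy as the original problem.

\section{Estimating a bilinear form and sampling its terms}\label{sec:proof}

Both algorithms first divide $A$, $\bx$ and $\by$ by $\rho$, $\|\bx\|_1$ and
$\|\by\|_1$. This multiplies the bilinear form and the query answers by known
numbers, and it preserves $\mu$, $\pi$ and flatness. So in describing and
analyzing the algorithms we assume
\begin{equation}\label{eq:norm}
 A\in[0,1]^{n\times n},\qquad \|\bx\|_1=\|\by\|_1=1,\qquad \mu=\bx^TA\by .
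\end{equation}

\subsection{Algorithm for Bilinear Form Estimation}

\begin{theo}\label{theo:est}
Let $A\in[0,\rho]^{n\times n}$ and $\bx,\by\in\R_{\ge0}^n$ have density $\mu>0$,
and let $\eps,\delta\in(0,1/2]$. Algorithm~\ref{algo:est} solves \Bfe{} with
probability $1-\delta$ using $\Oh\big(\eps^{-1}\mu^{-1/2}\log\frac1\delta\big)$
IP queries. Boolean queries suffice when $\bx$ and $\by$ are flat.
\end{theo}

A bilinear form is cheap to evaluate as soon as one of its two vectors is sparse.
We therefore replace the vectors by sparse random ones with the same mean.

\begin{defi}
For $k\ge1$ let $p_i=\min\{1,kx_i\}$. A \emph{$k$-sample} of $\bx$ is a vector
$\hx$ with independent coordinates, where $\widehat x_i=x_i/p_i$ with probability
$p_i$, and $\widehat x_i=0$ otherwise.
\end{defi}

The coordinate $\widehat x_i$ is constant if $p_i\in\{0,1\}$, and otherwise its
second moment is $x_i^2/p_i=x_i/k$. Thus
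\begin{equation}\label{eq:sample}
 \E[\widehat x_i]=x_i,\qquad \Var(\widehat x_i)\le x_i/k,\qquad
 \E[\nnz(\hx)]\le k .
\end{equation}
Take independent $k$-samples $\hx$ of $\bx$ and $\hy$ of $\by$. In the manner of
inclusion--exclusion, add the estimates from the sampled rows and the sampled
columns, and subtract the estimate from their intersection:
\begin{equation}\label{eq:Y}
 Y_k=\hx^TA\by+\bx^TA\hy-\hx^TA\hy .
\end{equation}
To compute $Y_k$, query each row in $\mathrm{supp}(\hx)$ with $\by$ and with
$\hy$, and each column in $\mathrm{supp}(\hy)$ with $\bx$. If $\bx$ and $\by$ are
flat, so are these three query vectors.

\begin{lem}\label{lem:var}
$\E\big[(Y_k-\mu)^2\big]\le\mu/k^2$.
\end{lem}

\begin{proof}
The error factors as
\begin{equation}\label{eq:error}
 \mu-Y_k=(\bx-\hx)^TA(\by-\hy)
 =\sum_{i,j}A_{ij}(x_i-\widehat x_i)(y_j-\widehat y_j).
\end{equation}
The $2n$ variables $x_i-\widehat x_i$ and $y_j-\widehat y_j$ are independent and
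have mean zero. In the product of two different terms of the sum, one of these
variables occurs exactly once, so the product has mean zero. By~\eqref{eq:sample}
and $A_{ij}^2\le A_{ij}$,
\[
 \E\big[(Y_k-\mu)^2\big]
 =\sum_{i,j}A_{ij}^2\,\Var(\widehat x_i)\Var(\widehat y_j)
 \le\frac1{k^2}\sum_{i,j}x_iA_{ij}y_j=\frac{\mu}{k^2}.\qedhere
\]
\end{proof}

The relative error is therefore about $1/(k\sqrt\mu)$, and we want $k^2\mu$ to be
of order $\eps^{-2}$. Since $\mu$ is unknown, we double $k$ until the estimate
itself indicates that this holds.

\begin{algorithm}[ht]
\caption{\textsc{Estimate}}\label{algo:est}
\KwIn{$A,\bx,\by$ as in \eqref{eq:norm}, an accuracy $\eps$ and a failure
probability $\delta$.}
\KwOut{A positive estimate of $\mu$.}
Let $T=200/\eps^2$, and let $r$ be the least odd integer with
$r\ge8\ln(2/\delta)$\;
\For{$k=1,2,4,8,\dots$}{
 Compute the median $M_k$ of fresh independent copies
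 $Y_k^{(1)},\dots,Y_k^{(r)}$ of $Y_k$\;
 \lIf{$k^2M_k\ge T$}{\Return $M_k$}
}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{theo:est}]
Let $K$ be the least power of two with $K^2\mu\ge2T$. As $\mu\le1$, we have $K>1$
and so $K^2\mu<8T$. Let $k$ range over $1,2,4,\dots,K$, and imagine that the
samples for all these rounds are drawn in advance.

Call $\ell\in[r]$ \emph{bad} if $k^2|Y_k^{(\ell)}-\mu|>\eps T/2$ for some $k$. By
Lemma~\ref{lem:var} and Chebyshev's inequality, this has probability at most
\[
 \sum_k\frac{4k^2\mu}{\eps^2T^2}\le\frac{16K^2\mu}{3\eps^2T^2}
 <\frac{128}{3\eps^2T}<\frac14,
\]
independently for different $\ell$. By Lemma~\ref{lem:chernoff}(i), fewer than
$r/2$ indices are bad, except with probability $e^{-r/8}\le\delta/2$. In that case
\[
 k^2|M_k-\mu|\le\eps T/2\qquad\text{for every }k.
\]
Then $K^2M_K\ge2T-\eps T/2>T$, so the algorithm stops at some $k\le K$. For this
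$k$ we have $k^2\mu\ge T-\eps T/2\ge T/2$, and the last display gives
$|M_k-\mu|\le\eps\mu$.

By~\eqref{eq:sample}, the expected total number of non-zero coordinates in all
the samples is at most $2r\sum_kk<4rK$. By Lemma~\ref{lem:chernoff}(ii), this
total exceeds $8rK$ with probability at most $e^{-4rK/3}\le\delta/2$. Each such
coordinate costs at most two queries, and $K<40/(\eps\sqrt\mu)$.
\end{proof}

\subsection{Algorithm for Sample Almost Uniformly}

\begin{theo}\label{theo:samp}
Let $A,\bx,\by,\delta$ be as in Theorem~\ref{theo:est}. Conditioned on an event of
probability at least $1-\delta$, Algorithm~\ref{algo:samp} makes
$\Oh\big(\mu^{-1/2}\log^2n\,\log\frac n\delta\,\log\frac1\delta\big)$ IP queries
and its output has distribution exactly $\pi$. Boolean queries suffice when $\bx$
and $\by$ are flat.
\end{theo}

We would like to halve the matrix repeatedly, each time choosing a half in
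proportion to its estimated weight. A submatrix of very low density would be
expensive to estimate. So we first add a number $\nu\approx\mu$ to every entry.
Every submatrix then has density $\Omega(\mu)$, while the total weight grows only
by a constant factor. One rejection step at the end corrects both the added weight
and the estimation errors.

Fix a binary tree of rectangles $I\times J$ with root
$\mathrm{supp}(\bx)\times\mathrm{supp}(\by)$. The children of a node are obtained
by splitting $I$ as evenly as possible, or by splitting $J$ if $|I|=1$. The leaves
are single pairs. The tree has fewer than $2n^2$ nodes and depth at most
$d=2\lceil\log_2n\rceil$. Given $\nu>0$, put
\[
 B=A+\nu\one\one^T,\qquad w(I\times J)=\bx_I^TB\,\by_J .
\]
The weight $w$ of an internal node is the sum of the weights of its children, and
the root has weight $\mu+\nu$. A query to $B$ with vector $\bv$ is answered by
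making the same query to $A$ and adding $\nu\|\bv\|_1$.

For each node $R=I\times J$, let $\widetilde w(R)>0$ be the estimate of $w(R)$
given by Theorem~\ref{theo:est} on input $B,\bx_I,\by_J$, with entry bound
$1+\nu$, accuracy $1/(4d)$ and failure probability $\delta/(6n^2)$. Each node has
its own random coins, fixed in advance. Thus all the numbers $\widetilde w(R)$ are
defined, although the algorithm computes one only when it needs it.

\begin{algorithm}[ht]
\caption{\textsc{Sample}}\label{algo:samp}
\KwIn{$A,\bx,\by$ as in \eqref{eq:norm} and a failure probability $\delta$.}
\KwOut{A pair $(i,j)$, or \textsc{Fail}.}
Let $\nu$ be the output of Algorithm~\ref{algo:est} with accuracy $1/2$ and
failure probability $\delta/3$\;
\For{$\lceil9\ln(3/\delta)\rceil$ trials}{
 Walk from the root to a leaf $(i,j)$, choosing between the two children at each
 step with probabilities proportional to $\widetilde w$\;
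 Let $q_{ij}$ be the product of the probabilities of the steps taken\;
 With probability $\min\{1,\,x_iA_{ij}y_j/(6\nu q_{ij})\}$, \Return $(i,j)$\;
}
\Return \textsc{Fail}\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{theo:samp}]
Say that a call to the estimator \emph{succeeds} if it meets both the accuracy and
the query bound of Theorem~\ref{theo:est}. By the union bound, the call for $\nu$
and the calls for all nodes succeed with probability at least $1-2\delta/3$. Fix
any coins for which they do. Then $\mu/2\le\nu\le3\mu/2$, and the trials are
independent and identically distributed.

A step from a node $R$ goes to its child $R'$ with probability at least
\[
 \frac{1-1/(4d)}{1+1/(4d)}\cdot\frac{w(R')}{w(R)}
 \ge\Big(1-\frac1{2d}\Big)\frac{w(R')}{w(R)}.
\]
Multiply along the path to $(i,j)$, and use $(1-\frac1{2d})^d\ge\frac12$ and
$\mu+\nu\le3\nu$. The walk reaches $(i,j)$ with probability
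\[
 q_{ij}\ge\frac12\cdot\frac{x_iB_{ij}y_j}{\mu+\nu}\ge\frac{x_iA_{ij}y_j}{6\nu}.
\]
So the minimum in the algorithm equals its second argument, and a trial returns
$(i,j)$ with probability exactly $x_iA_{ij}y_j/(6\nu)=\pi_{ij}\cdot\mu/(6\nu)$.
It returns some pair with probability $\mu/(6\nu)\ge1/9$. Hence all trials fail
with probability at most $\delta/3$, and conditioned on not failing, the output
has distribution $\pi$. This holds for every choice of the coins fixed above, so
the required event is that all calls succeed and a pair is returned.

The entries of $B$ lie in $[\nu,1+\nu]$, so the instance at every node has density
at least $\nu/(1+\nu)\ge\mu/5$. Computing one $\widetilde w(R)$ therefore takes
$\Oh(d\mu^{-1/2}\log\frac n\delta)$ queries. Each of the $\Oh(\log\frac1\delta)$
trials needs at most $2d$ of these values. This gives the stated bound, which also
covers the cost of $\nu$. Finally, if $\bx$ and $\by$ are flat, so are all $\bx_I$
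and $\by_J$.
\end{proof}

\begin{rem}\label{rem:uncond}
Without conditioning, the output $Z$ satisfies $|\pr(Z=(i,j))-\pi_{ij}|\le\delta$,
and a pair with $\pi_{ij}=0$ is never returned. For the integer inputs of
Theorem~\ref{theo:main}, every positive $\pi_{ij}$ is at least
$1/(\rho\gamma_1\gamma_2n^2)$. Taking $\delta=\eps/(\rho\gamma_1\gamma_2n^2)$ thus
makes the inequalities in the definition of \Sau{} hold unconditionally. The
logarithmic factors then also involve $\rho\gamma_1\gamma_2/\eps$.
\end{rem}

\subsection{The matching lower bound}

The lower bound concerns the worst case for given parameters. It cannot hold for
every pair of vectors, because $\min\{\nnz(\bx),\nnz(\by)\}$ queries determine
$\bx^TA\by$. As in~\cite{BGMP}, the hard inputs are flat vectors and block
diagonal matrices.

\begin{theo}\label{theo:lower}
Let $\rho,\gamma_1,\gamma_2,h,s$ be positive integers with $17h\le s\le n$. Put
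$\bx=\gamma_1\one_{[s]}$, $\by=\gamma_2\one_{[s]}$ and
$m=\rho\gamma_1\gamma_2h^2$, and let $\eps\in(0,1/2)$. Suppose that an algorithm
solves \Bfe{} (or \Sau) with probability $2/3$ using $q$ IP queries, for every
symmetric $A\in\{0,\rho\}^{n\times n}$ with $m\le\bx^TA\by\le5m$. Then
\[
 q\ge\frac{s}{24h}
 =\frac{\sqrt{\rho\gamma_1\gamma_2}\,\big(\nnz(\bx)+\nnz(\by)\big)}{48\sqrt m}.
\]
\end{theo}

On these inputs $Q=\Theta(s/h)$. Varying $h$ covers every order of magnitude of
$Q$ from a constant up to the trivial bound $s$.

\begin{proof}
Let $t=\lfloor(s-h)/(2h)\rfloor$, so that $t\ge8$ and $t\ge s/(3h)$. Choose
disjoint sets $S_0,S_1,\dots,S_t\subseteq[s]$, where $|S_0|=h$ and the others have
size $2h$. For $0\le\ell\le t$, let $A^{(\ell)}$ equal $\rho$ on
$(S_0\times S_0)\cup(S_\ell\times S_\ell)$ and zero elsewhere. The bilinear form
is $m$ for $\ell=0$ and $5m$ for $\ell\ge1$.

Halt the algorithm without output if it attempts more than $q$ queries. Choose
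$\ell\in[t]$ uniformly, and run the algorithm on $A^{(0)}$ and on $A^{(\ell)}$
with the same coins. The two runs agree unless the first one queries a row or
column indexed by $S_\ell$. The first run is independent of $\ell$, so the runs
differ with probability at most $q/t$.

For \Bfe, the output is a number below $2m$ with probability at least $2/3$ in the
first run and at most $1/3$ in the second. So $q\ge t/3$. For \Sau, the output
lies in $S_\ell\times S_\ell$ with probability at most $1/t$ in the first run and
at least $\frac23(1-\eps)\frac45\ge\frac4{15}$ in the second. So $q\ge4t/15-1$.
In both cases $q\ge t/8\ge s/(24h)$.
\end{proof}

This proves part~(ii) and completes the proof of Theorem~\ref{theo:main}.

\section{Conclusion and discussions}

Both upper bounds rest on the factorization~\eqref{eq:error}. An unusually heavy
row disturbs $\hx^TA\by$ and $\hx^TA\hy$ by the same amount on average over $\hy$,
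and the two disturbances cancel. The same is true of columns. This is why heavy
rows and columns need no separate treatment.

\medskip\noindent\textbf{Open questions.}
For fixed $\eps$ and $\delta$, Theorems~\ref{theo:est} and~\ref{theo:lower} match
up to a constant factor. The argument leaves two questions about sampling.
\begin{itemize}
\item Can a reduction as short as Algorithm~\ref{algo:samp} avoid the factor
$\log^3n$?
\item Can one sample from $\pi$ exactly, with no failure event and no prior
estimate of $\mu$, using $\tOh(\mu^{-1/2})$ IP queries in expectation? The
analogous question for degree and neighbor queries is raised in~\cite{ENT}.
\end{itemize}

\appendix

\section{Weighted edges in induced subgraphs}\label{app:graphs}

Let $A$ be the adjacency matrix of a simple graph with edge weights in $[0,\rho]$,
and let the edges inside a vertex set $S$ have total weight $W>0$. For
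$\bx=\by=\one_S$ the bilinear form is $2W$ and the density is $2W/(\rho|S|^2)$.
Take $\delta=1/3$. Theorem~\ref{theo:est} gives a $(1\pm\eps)$-approximation of
$W$ using $\Oh(\eps^{-1}|S|\sqrt{\rho/W})$ queries. Theorem~\ref{theo:samp} gives,
conditioned on its success event, an edge inside $S$ drawn in proportion to its
weight, using $\Oh(|S|\sqrt{\rho/W}\log^3n)$ queries. As $A$ is symmetric, Boolean
row queries suffice. In an unweighted graph these are the \textsc{induced degree}
queries of~\cite{BGMP}, described at the start of the introduction.

\section{Probability Results}\label{app:prob}

\begin{lem}[Chernoff--Hoeffding bounds; see \cite{DP}]\label{lem:chernoff}
Let $X$ be a sum of $N$ independent random variables with values in $[0,1]$, and
suppose that $\E[X]\le\lambda$. Then
\begin{itemize}
\item[(i)] $\pr(X\ge\lambda+a)\le e^{-2a^2/N}$ for every $a>0$;
\item[(ii)] $\pr(X>2\lambda)\le e^{-\lambda/3}$.
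\end{itemize}
\end{lem}

\end{document}
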